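\documentclass[final,leqno]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\allowdisplaybreaks

\title{Stabilization for Linear Continuous-time Mean-field Systems with Arbitrarily Long Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what control can achieve for a linear mean-field system with multiplicative noise and random initial state when its input delay is known but arbitrarily long. All adapted, locally square-integrable controllers are allowed. Two results are obtained. 1) As the delay $h$ tends to infinity, the best attainable $p$-th moment growth exponent converges to a number given by a finite chain of invariant subspaces and by the uncontrollable modes of the mean. This is proved for all $p\geq1$. It also holds for $0<p<1$ and for the almost sure exponent if the mean dynamics is controllable or the mean-field terms are absent. For $p>0$ the error is $O(\log h/h)$, and this order is attained. For generic coefficients the limit is the exponent of the equation without control and mean-field terms. 2) The system is mean-square stabilizable for every delay if and only if it is so without delay and the second moment exponent of the chain is not positive.
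\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{STABILIZATION FOR MEAN-FIELD SYSTEMS}{ARBITRARILY LONG DELAY}

\section{Introduction}

This paper asks which linear mean-field systems with multiplicative noise can be stabilized however long their input delay is, and what control can still achieve for the others. For deterministic systems the answer is classical. Manitius-Olbrot \cite{MO} and Artstein \cite{Artstein} showed that a predictor removes a known input delay, so that the attainable decay rates do not depend on it. With multiplicative noise this fails, because the prediction error is proportional to the state and the input. Zhang-Xu \cite{ZX} characterized mean-square stabilizability at a given delay by a Riccati-type equation, and Xu-Zhang \cite{XZ} considered several input delays. Tan-Zhang-Wong \cite{TZW} derived the largest admissible delay of a scalar networked system. Gershon-Fridman-Shaked \cite{GFS} designed predictors under state-dependent noise and noted that they do not tolerate arbitrarily large delays. For the related case of sampled measurements, Cheng-Chen \cite{CC} recently gave a Riccati criterion at a given period and asked for the largest admissible period.

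For mean-field systems without delay, Huang-Li-Yong \cite{HLY} and Qi-Zhang \cite{QZ} linked stabilizability to coupled algebraic Riccati equations. Sun-Yuan-Zuo \cite{SYZ} obtained spectral criteria and distinguished deterministic from random initial states. For systems without delay or mean-field terms, L\"u-Wang \cite{LW} characterized null controllability by a subspace iteration.

Our starting point is Ma-Qi-Li-Zhang \cite{MQLZ}, who gave a Riccati criterion for the mean-square stabilizability of mean-field systems with input delay. Their equations are transcendental in the delay and must be solved anew for each of its values. The present study goes further in two respects. First, Theorem \ref{t:all} characterizes the systems that are mean-square stabilizable for every delay, by a test in which no delay appears. Second, Theorem \ref{t:limit} identifies the long-delay limit of the best growth exponent for every moment of order $p\geq1$. If the mean is controllable or the mean-field terms are absent, it does so for smaller moments and for the almost sure exponent as well. For generic coefficients the conclusion is the opposite of the deterministic one: in the limit, no controller does better than the equation without control and mean-field terms. We know of no earlier result of either kind for general multidimensional systems, even without mean-field terms.

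The main difficulty is a lower bound valid for all nonlinear controllers, since for $p\neq2$ no Riccati equation is available. We show that a controller must choose, in every unit of time, between two losses. If it keeps the diffusion coefficient small, then a certain linear function of the state evolves almost autonomously. If it does not, then the noise that enters evolves without control for the length of the delay. Strong converses for discrete-time scalar systems with multiplicative noise were proved by Ranade-Sahai \cite{RS}, and impossibility results for nonlinear controllers by Ding-Peres-Ranade-Zhai \cite{DPRZ}. The use of geometric control theory against multiplicative noise is due to Willems-Willems \cite{WW76,WW83}, who studied delay-free stabilizability for all noise intensities. Our chain of subspaces is in their spirit.

The rest of the paper is arranged as follows. Section II gives the lower bound over a finite horizon. Section III solves the infinite horizon problem. Section IV contains examples, and Section V concludes. The proofs are collected in the Appendix.

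\textbf{Notation}:
$x'$ is the transpose of $x$;
$|\cdot|$ is the Euclidean or operator norm, and $|g|_{L^2}$ is the norm of $L^2[0,1]$;
the sample space is $\Omega_0\times C([0,\infty);\R^d)$, where $\Omega_0$ is a standard probability space carrying a Gaussian vector and the second coordinate $w=(w_1,\dots,w_d)$ is an independent Brownian motion;
$\mathcal F_t$ is generated by the first coordinate, $w|_{[0,t]}$ and the null sets;
for real $q\neq0$, $\|X\|_q=(\E|X|^q)^{1/q}$ and $\|X\|_{q|s}=\E[|X|^q|\mathcal F_s]^{1/q}$, both nondecreasing in $q$;
$C$ and $D$ are the matrices obtained by stacking $C_1,\dots,C_d$ and $D_1,\dots,D_d$;
$c$ and $K$ are positive constants that may change from line to line. In the theorems and in Appendices A--C, constants depend on the delay only if they carry the subscript $h$.

\section{Finite Horizon Problem}
\subsection{Problem Statement}

Mean-field terms cancel in the difference of two copies of a solution. We therefore begin with the system
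\begin{align}\label{red}
dx(t)=[Ax(t)+Bv(t)]dt+\sum_{j=1}^d[C_jx(t)+D_jv(t)]dw_j(t),
\end{align}
where $x(t)\in\R^n$ and $v(t)\in\R^m$. The class $\mathcal U_h$ consists of the inputs with $v=0$ on $[0,h)$ and $v(t)=u(t-h)$ for $t\geq h$, where $u$ is progressively measurable and $\E\int_0^T|u|^2dt<\infty$ for all $T$. Let $\Phi(t,s)$ be the transition matrix of \eqref{red} for $v=0$, and let $\Phi(t)=\Phi(t,0)$.

A subspace is called \emph{invariant} if $A$ and all $C_j$ map it into itself. If $W$ is invariant, then $x$ mod $W$ solves a system of the form \eqref{red}, the \emph{quotient system}. For invariant $W\subsetneq V$, let $\Phi_{V/W}$ be the map induced by $\Phi$ on $V/W$, and put
\begin{align*}
\gamma_p(V/W)&=\lim_{t\to\infty}t^{-1}\log\|\Phi_{V/W}(t)\|_p\quad(p>0),\\
\gamma_0(V/W)&=\lim_{t\to\infty}t^{-1}\E\log|\Phi_{V/W}(t)|.
\end{align*}
By subadditivity these limits are infima over $t>0$. Hence $\gamma_p\downarrow\gamma_0$ as $p\downarrow0$. We call $V/W$ a \emph{factor} if no invariant subspace lies strictly between $W$ and $V$. Thus the factors with $W=0$ are the minimal invariant subspaces.

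\begin{definition}\label{d:rem}
For an invariant subspace $W$, let $\mathcal S(W)$ be the smallest subspace $S\supset W$ such that
\[
x\in S\ \mbox{ and }\ C_jx+D_jv\in W\ (j=1,\dots,d)\quad\Longrightarrow\quad Ax+Bv\in S .
\]
A factor $V/W$ is called removable if $V\subset\mathcal S(W)$ and $C_jV\subset W$ for all $j$.
\end{definition}

The space $\mathcal S(W)$ is obtained from $W$ by applying the displayed rule at most $n$ times. In the quotient system, a state in a removable factor produces no noise while it waits, and it can then be steered to zero without producing noise.

Fix $p\geq0$ and $\lambda\in\R$.

\begin{assumption}\label{a:1}
Every minimal invariant subspace $V$ is non-removable and satisfies $\gamma_p(V)\geq\lambda$.
\end{assumption}

\begin{problem}\label{p:1}
Under Assumption \ref{a:1}, bound the terminal state $x(T)$ of \eqref{red} from below, uniformly over $v\in\mathcal U_h$.
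\end{problem}

\subsection{Two Estimates}

The first lemma says that an input fixed in advance cannot concentrate the state on a scale much smaller than the noise it produces.

\begin{lemma}\label{l:anti} \sl
Let $g=(g_1,\dots,g_d)\in L^2[0,1]$ be deterministic, and let
\[
d\tilde x=A\tilde x\,dt+\sum_j(C_j\tilde x+g_j)dw_j,\qquad \tilde x(0)=0.
\]
There is $c>0$, depending only on $A$ and $C$, such that
\[
\|\tilde x(1)+a\|_{-1/100}\geq c\,(|a|+|g|_{L^2})\qquad\mbox{for all }a\in\R^n.
\]
\end{lemma}

\textit{Proof}. See Appendix A. \qed

The second lemma says that growth on the minimal invariant subspaces forces uniform growth in all directions. Put
\[
\theta_q(h)=\inf\{\|\Phi(t)\xi\|_q:\ |\xi|=1,\ 0\leq t\leq h\}.
\]

\begin{lemma}\label{l:grow} \sl
Suppose that $\gamma_p(V)\geq0$ for every minimal invariant subspace $V$.

(1) If $p>0$, then $\theta_p(h)\geq c(1+h)^{-K}$ for all $h\geq0$.

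(2) If $p=0$, then for every $\varepsilon>0$ there are $\alpha,c>0$ such that $\theta_{-\alpha}(h)\geq ce^{-\varepsilon h}$ for all $h\geq0$.
\end{lemma}

\textit{Proof}. See Appendix B. \qed

\subsection{Solution to Problem \ref{p:1}}

\begin{theorem}\label{t:fin} \sl
Under Assumption \ref{a:1}, the following bounds hold for all $T\geq1$, $v\in\mathcal U_h$ and $x(0)\in L^2(\mathcal F_0)$, with constants independent of these.

(1) If $p>0$, there is $K$ such that, for every $h\geq2$,
\[
\|x(T)\|_{p|0}\geq c_h\exp\Big\{\Big(\lambda-K\frac{\log h}{h}\Big)T\Big\}|x(0)|.
\]

(2) If $p=0$, then for every $\varepsilon>0$ there are $\alpha\in(0,1)$ and $h_0$ such that, for every $h\geq h_0$,
\[
\|x(T)\|_{-\alpha|0}\geq c_h\,e^{(\lambda-\varepsilon)T}|x(0)|.
\]
\end{theorem}

\textit{Proof}. See Appendix C. \qed

\begin{remark}
Neither linearity nor a bound on the control energy is imposed. The controller may use the whole history of the noise.
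\end{remark}

\section{Infinite Horizon Problem}
\subsection{Problem Statement}

We now drop Assumption \ref{a:1} and consider the mean-field system
\begin{align}\label{mf}
dx(t)={}&\big\{Ax(t)+\bar A\E x(t)+Bu(t-h)+\bar B\E u(t-h)\big\}dt\\ \notag
&+\sum_{j=1}^d\big\{C_jx(t)+\bar C_j\E x(t)+D_ju(t-h)+\bar D_j\E u(t-h)\big\}dw_j(t).
\end{align}
The case $d=1$ is the system of \cite{MQLZ}. The \emph{data} are $x(0)=x_0\in L^2(\mathcal F_0)$ and a deterministic initial input $u|_{[-h,0)}=\mu\in L^2[-h,0]$. When a moment of order $p>2$ is considered, we require $x_0\in L^p$. A control is \emph{admissible} if it is progressively measurable and $\E\int_0^T|u|^2dt<\infty$ for all $T$.

\begin{definition}
System \eqref{mf} is mean-square stabilizable at the delay $h\geq0$ if for all data some admissible control gives $\E|x(t)|^2\to0$. Its best exponent is
\[
\Gamma_p(h)=\sup_{\rm data}\ \inf_u\ \chi_p(x),
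\]
where $\chi_p(x)=\limsup_{t\to\infty}t^{-1}\log\|x(t)\|_p$ for $p>0$, and $\chi_0(x)$ is the essential supremum of $\limsup_{t\to\infty}t^{-1}\log|x(t)|$.
\end{definition}

\begin{problem}\label{p:2}
Find the limit of $\Gamma_p(h)$ as $h\to\infty$, and characterize the systems that are mean-square stabilizable at every delay.
\end{problem}

\subsection{Solution to Problem \ref{p:2}}

Let $\bar\gamma$ be the largest real part of an uncontrollable eigenvalue of $(A+\bar A,B+\bar B)$, with $\bar\gamma=-\infty$ if this pair is controllable.

\begin{definition}\label{d:chain}
A chain is a sequence $0=V_0\subset\dots\subset V_k=\R^n$ of invariant subspaces in which every $V_i/V_{i-1}$ is a factor. Its $p$-value is the largest $\gamma_p$ of its non-removable factors, or $-\infty$ if there are none.

Build a chain as follows. Given $V_{i-1}$, take a removable factor $V_i/V_{i-1}$ if one exists, and otherwise take one with the smallest $\gamma_p$. Denote the $p$-value of this chain by $\gamma_p^*$.
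\end{definition}

By the Jordan-H\"older theorem, $\gamma_p$ takes finitely many values on factors, so the smallest one exists.

Controllers are constructed by descending along a chain. We use the forced system
\begin{align}\label{forced}
dx=(Ax+Bv+f)dt+\sum_j(C_jx+D_jv+g_j)dw_j,
\end{align}
with deterministic $f$ and $g$ and with $x(0)\in L^{\max(2,p)}(\mathcal F_0)$. Given $p>0$, we say that a state $x$, respectively an input or forcing term $v$, has \emph{order} $\lambda$ if, for some $K$ and all integers $k\geq0$,
\[
\Big\|\sup_{[k,k+1]}|x|\Big\|_p\leq Ke^{\lambda k},\quad\mbox{respectively}\quad
\Big\|\Big(\int_k^{k+1}|v|^2dt\Big)^{1/2}\Big\|_p\leq Ke^{\lambda k}.
\]

\begin{lemma}\label{l:lift} \sl
Let $p,h>0$, and let $V$ be a minimal invariant subspace that is removable or satisfies $\gamma_p(V)<\lambda$. Let $x^0$ solve \eqref{forced} with the input $v^0\in\mathcal U_h$. Suppose that $f$, $g$, $v^0$ and $x^0$ mod $V$ have order $\lambda$.

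Then there is $v\in\mathcal U_h$ such that $v$ and the solution $x$ of \eqref{forced} with $x(0)=x^0(0)$ have order $\lambda$. The input $v$ is linear in $(x^0,v^0)$, and it has mean zero if they do.
\end{lemma}

\textit{Proof}. See Appendix D. \qed

Our first main result is the following.

\begin{theorem}\label{t:limit} \sl
For every $p\geq0$, the number $\gamma_p^*$ is the minimum of the $p$-values of all chains. In particular, it does not depend on the choices in Definition \ref{d:chain}. Moreover:

(1) For all $p\geq0$ and $h>0$, we have $\Gamma_p(h)\leq\max\{\gamma_p^*,\bar\gamma\}$. If the mean-field terms vanish, then $\Gamma_p(h)\leq\gamma_p^*$. Controls that are linear in the data suffice.

(2) For every $p>0$ there is $K$ such that $\Gamma_p(h)\geq\gamma_p^*-K(\log h)/h$ for all $h\geq2$. If $p\geq1$, then also $\Gamma_p(h)\geq\bar\gamma$.

(3) For every $\lambda<\gamma_0^*$ there are $c,h_0>0$ with the following property. If $h\geq h_0$ and $x_0$ is standard Gaussian, then every admissible control gives
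\[
\Prob\big(|x(T)|\leq e^{\lambda T}\big)\leq K_he^{-cT}\qquad\mbox{for all }T\geq1.
\]

Consequently, if $p\geq1$, or if $0\leq p<1$ and $\bar\gamma\leq\gamma_p^*$, then
\[
\lim_{h\to\infty}\Gamma_p(h)=\max\{\gamma_p^*,\bar\gamma\}.
\]
If the mean-field terms vanish, the limit exists and equals $\gamma_p^*$ for every $p\geq0$.
\end{theorem}

\textit{Proof}. See Appendix E. \qed

The limit does not decide stabilizability when $\gamma_2^*=0$. Our second main result includes this boundary case.

\begin{theorem}\label{t:all} \sl
The following are equivalent.

(a) System \eqref{mf} is mean-square stabilizable at every delay $h>0$.

(b) $\Gamma_2(h)<0$ for every $h>0$.

(c) System \eqref{mf} is mean-square stabilizable at $h=0$, and $\gamma_2^*\leq0$.
\end{theorem}

\textit{Proof}. See Appendix F. \qed

\begin{remark}
The exponent $\gamma_2$ of a factor is half the spectral abscissa of the operator $X\mapsto AX+XA'+\sum_jC_jXC_j'$ formed from the induced matrices. Thus (c) consists of the delay-free test and finitely many subspace and eigenvalue computations.
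\end{remark}

\begin{remark}
Generically, $(A+\bar A,B+\bar B)$ is controllable, $C\neq0$, and the only invariant subspaces are $0$ and $\R^n$. The only factor is then non-removable, so $\Gamma_p(h)\to\gamma_p(\R^n)$ for every $p\geq0$. This holds even for $B=I$ and $D=0$.
\end{remark}

At the other extreme are the systems whose attainable rates no delay can restrict.

\begin{corollary}\label{c:dead} \sl
The following are equivalent: (i) $\gamma_2^*=\bar\gamma=-\infty$; (ii) for every $h>0$ and all data, some admissible control gives $x(t)=0$ for $t\geq(n+1)(h+1)$; (iii) $\Gamma_2(h)=-\infty$ for some $h>0$.
\end{corollary}

\textit{Proof}. See Appendix E. \qed

\section{Numerical Examples}

Coefficients that are not mentioned are zero.

\textit{Example 1}. The example of \cite{MQLZ} has $A=\bar A=2$, $B=\bar B=1$, $C=\bar C=0.2$ and $D=\bar D=0.1$, and it is stabilized there at $h=1$. Here $\bar\gamma=-\infty$ and $\gamma_p^*=1.98+0.02p$. For all large $h$ and Gaussian $x_0$, every controller leaves $|x(T)|>e^{1.97T}$ with probability tending to one.

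\textit{Example 2}. Let $d=1$, $A={\rm diag}(-1,2)$ and $B=I$. If $D$ is invertible, then $\mathcal S(0)=0$ and the chain starts with $V_1=\R e_1$. For $D=I$ we get $\mathcal S(V_1)=V_1$ and $\gamma_p^*=2$. If $D$ exchanges the two coordinates, then $\mathcal S(V_1)=\R^2$ and $\gamma_p^*=-1$. The second system is unstable and all its inputs produce noise, yet it is stabilizable at every delay.

\textit{Example 3}. Let $n=d=1$, $A=-1/2$ and $B=C=1$, so that $\gamma_2^*=0$. Without delay,
\[
\frac{d}{dt}\E x^2=\E[2(1+D)xu+D^2u^2].
\]
By Theorem \ref{t:all}, the system is mean-square stabilizable at every delay if and only if $D\neq-1$.

\textit{Example 4}. The order $(\log h)/h$ is attained. Let $n=d=1$ and $B=D=1$, so that $\gamma_p^*=A$. Put $s=(\log h)/(2h)$. Multiplying state and input by $e^{-(A-s/2)t}$ replaces $A$ by $s/2$. The feedback $v(t)=-s\E[x(t)|\mathcal F_{t-h}]$, $t\geq h$, then satisfies
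\[
v(t)=e^{-s(t-h)/2}v(h)-se^{sh/2}\int_0^{t-h}e^{-s(t-h-r)/2}v(r)dw(r).
\]
For $p\geq2$, the Burkholder-Davis-Gundy (BDG) inequality gives
\[
\|v(t)\|_p\leq K_{h,{\rm data}}+K_p(se^{sh})^{1/2}\sup_{h\leq r\leq t}\|v(r)\|_p.
\]
Since $se^{sh}\to0$, the input is bounded in $L^p$ on $[h,\infty)$ when $h$ is large. So is
\[
x(t)=-v(t)/s+\int_{t-h}^te^{s(t-r)/2}v(r)dw(r).
\]
Since $\Gamma_p\leq\Gamma_2$ for $0<p<2$, we get $\Gamma_p(h)\leq\gamma_p^*-(\log h)/(4h)$ for every $p>0$ and all large $h$.

\textit{Example 5}. Consider $N$ agents
\[
dx^i=[-x^i+2\bar x+u^i(t-h)]dt+\bar x\,dw_i,
\]
where $\bar x$ is their average. The mean-field model has $A=-1$, $\bar A=2$ and $B=\bar C=1$. By Corollary \ref{c:dead}, it can be brought to rest at every delay. However, $\bar x$ solves a scalar system with $\gamma_0^*=1-1/(2N)>0$. Every finite population therefore fails to be stabilizable at large delays.

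\section{Conclusion}

One chain of invariant subspaces, together with the uncontrollable modes of the mean, governs a linear mean-field system with a long input delay. It gives the limit of the best exponents in the cases listed in Theorem \ref{t:limit}. With the delay-free test, it decides mean-square stabilizability for all delays. We have not settled the boundary case $\gamma_p^*=0$ for $p\neq2$, the speed of convergence for $p=0$, or the limit for $p<1$ when mean-field terms are present and $\bar\gamma>\gamma_p^*$.

\section{Appendix}
\subsection{Appendix A: Proof of Lemma \ref{l:anti}}

\textit{Proof}.
The process $y(t)=e^{A(1-t)}\tilde x(t)+a$ satisfies $y(0)=a$ and $dy=\sum_j\sigma_jdw_j$, where
\[
\sigma_j=\tilde C_jy+k_j,\qquad \tilde C_j=e^{A(1-t)}C_je^{-A(1-t)},\qquad k_j=e^{A(1-t)}g_j-\tilde C_ja.
\]
Clearly $|a|+|k|_{L^2}\geq c(|a|+|g|_{L^2})$. For $\eta>0$, set
\[
b=|y|^2,\qquad r=\eta+\int_t^1|k|^2ds,\qquad S=b+r,\qquad S_9=b+9r,
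\]
and $\phi(b,r)=4\log S-3\log S_9$. Since $S\leq S_9\leq9S$, we have
\[
\log S-3\log9\leq\phi\leq\log S
\]
and
\[
|\phi_b|\leq\frac4S,\qquad|\phi_r|\leq\frac{27}S,\qquad\phi_b-\phi_r=\frac{24}{S_9},\qquad\phi_{bb}\geq-\frac4{S^2}.
\]
By It\^o's formula, the drift of $\phi$ is
\[
\phi_b|\sigma|^2+2\phi_{bb}\sum_j(y'\sigma_j)^2-\phi_r|k|^2
\geq\Big(\frac{24}{S_9}-\frac{8b}{S^2}\Big)|\sigma|^2-\frac{27}S\big||\sigma|^2-|k|^2\big|.
\]
The term in parentheses is at least $1/(3S)$, because
\[
24S^2-8bS_9-3S^2=13b^2-30br+21r^2\geq0.
\]
Since $|\sigma-k|^2\leq Kb$, we also have $\big||\sigma|^2-|k|^2\big|\leq|\sigma|^2/162+Kb$. The drift is therefore at least $|\sigma|^2/(6S)-K$.

The quadratic variation of $\phi$ has density at most $4b\phi_b^2|\sigma|^2\leq64|\sigma|^2/S$. For $\beta=1/200$ we have $32\beta^2\leq\beta/6$, so $e^{-\beta(\phi+Kt)}$ is a nonnegative local supermartingale. It follows that
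\[
\E(|y(1)|^2+\eta)^{-\beta}\leq K(|a|^2+|k|_{L^2}^2)^{-\beta}.
\]
Letting $\eta\downarrow0$ proves the lemma. \qed

\subsection{Appendix B: Proof of Lemma \ref{l:grow}}

\textit{Proof}.
Let $\mathcal A$ be the algebra generated by $I,A,C_1,\dots,C_d$. It contains $\Phi(t,s)$. Suppose that a linear map $\ell$ on $\mathcal A$ satisfies $\ell(\Phi(s))=0$ a.s. for $s\in[0,1]$. By It\^o's formula, $\ell(A\,\cdot)$ and $\ell(C_j\,\cdot)$ have the same property. Iterating and setting $s=0$ gives $\ell=0$.

This has two consequences. A subspace that is a.s. preserved by every $\Phi(s)$ is invariant. Also, by compactness, for $p>0$ and all linear $\ell:\mathcal A\to\R^n$,
\begin{align}\label{span}
|\ell(a)|^p\leq K|a|^p\int_0^1\E|\ell(\Phi(s))|^pds\qquad(a\in\mathcal A).
\end{align}

(1) Put $\nu_t(\xi)=\|\Phi(t)\xi\|_p$. By independence of increments, $c\nu_t\leq\nu_{t+s}\leq K\nu_t$ for $0\leq s\leq1$. Let $\Phi^{(i)}$ be independent copies of $\Phi$, and let $a_1,\dots,a_k\in\mathcal A$ with $k\leq n$. Using \eqref{span} to replace each $a_i$ by a further independent copy of $\Phi(s_i)$, we obtain
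\begin{align}\label{insert}
\|\Phi^{(k)}(t_k)a_k\cdots\Phi^{(1)}(t_1)a_1\Phi^{(0)}(t_0)\xi\|_p\leq K|a_1|\cdots|a_k|\,\nu_{t_0+\dots+t_k}(\xi).
\end{align}

By the Wedderburn-Malcev theorem \cite{CR}, $\mathcal A=\mathcal B\oplus\mathcal J$, where $\mathcal B$ is a semisimple subalgebra containing $I$ and $\mathcal J$ is the radical. We have $\mathcal J^n=0$, and $\mathcal J$ annihilates every minimal invariant subspace. The projection $\psi:\mathcal A\to\mathcal B$ is multiplicative.

Write $\Phi_i=\Phi(i,i-1)$ and $R_i=\Phi_i-\psi(\Phi_i)\in\mathcal J$. For integer $t$,
\[
\psi(\Phi(t))=(\Phi_t-R_t)\cdots(\Phi_1-R_1).
\]
In the expansion, the terms with $n$ or more factors $R_i$ vanish, so at most $(1+t)^n$ terms remain. In each of them, condition on the $R_i$ that occur and apply \eqref{insert}. This gives
\begin{align}\label{semi}
\|\psi(\Phi(t))a\xi\|_p\leq K(1+t)^K|a|\,\nu_t(\xi)\qquad(a\in\mathcal A).
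\end{align}

Fix a unit vector $\xi_0$. Choose a minimal invariant subspace $V\subset\mathcal A\xi_0$. Since $\mathcal B$ is semisimple, there is a projection $Q$ onto $V$ that commutes with $\mathcal B$. The map $a\mapsto Qa\xi$ is onto $V$ for $\xi=\xi_0$. It is therefore onto for all $\xi$ near $\xi_0$, with a uniformly bounded right inverse.

Since $\mathcal JV=0$, we have $Q\psi(\Phi(t))a\xi=\Phi(t)Qa\xi$. Let $Qa\xi$ run through a basis of $V$. By \eqref{semi},
\[
1\leq e^{\gamma_p(V)t}\leq\|\Phi_V(t)\|_p\leq K(1+t)^K\nu_t(\xi)
\]
for $\xi$ near $\xi_0$. Compactness of the sphere and the comparison of $\nu_t$ with $\nu_{t+s}$ yield (1).

(2) We use the following theorem of Furstenberg-Kifer \cite{FK}. Let $Y_i$ be i.i.d. invertible matrices with $\E(\log^+|Y_1|+\log^+|Y_1^{-1}|)<\infty$. Then, for each $\xi\neq0$, $k^{-1}\log|Y_k\cdots Y_1\xi|$ converges a.s. to a nonrandom number $\beta(\xi)$.

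Take $Y_i=\Phi(i,i-1)$. Since $\sup_{s\leq1}|\Phi(s)^{\pm1}|$ has all moments, $t^{-1}\log|\Phi(t)\xi|\to\beta(\xi)$ along real times, a.s. and in $L^1$. By independence, $\beta(\Phi(s)\xi)=\beta(\xi)$ a.s. The subspace $\{0\}\cup\{\beta<0\}$ is therefore invariant. A minimal invariant subspace inside it would have $\gamma_0<0$. Hence $\beta\geq0$.

The functions $f_k(\xi)=k^{-1}\E\log|\Phi(k)\xi|$ are continuous and uniformly bounded on the unit sphere, and $f_k\to\beta$ pointwise. They satisfy $f_k=k^{-1}\sum_{l<k}P^lf_1$, where $P$ is the Feller transition operator of the Markov chain $\Phi(l)\xi/|\Phi(l)\xi|$.

Suppose that $f_k(\xi_k)\leq-\varepsilon$ for every $k$ and some unit vectors $\xi_k$. Any weak limit point $\nu$ of $k^{-1}\sum_{l<k}\delta_{\xi_k}P^l$ is stationary, and $\int f_kd\nu=\int f_1d\nu\leq-\varepsilon$ for all $k$. This contradicts $\beta\geq0$. Hence $\min f_k>-\varepsilon$ for some $k$. For this $k$ and small $\alpha>0$, uniformly on the sphere,
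\[
\E|\Phi(k)\xi|^{-\alpha}\leq1-\alpha kf_k(\xi)+K\alpha^2\leq e^{\alpha\varepsilon k}.
\]
Iteration yields (2). \qed

\subsection{Appendix C: Proof of Theorem \ref{t:fin}}

\textit{Proof}.
Replacing $x,v,A$ by $e^{-\lambda t}x$, $e^{-\lambda t}v$, $A-\lambda I$, we may assume that $\lambda=0$. Let $h\geq2$.

If $p>0$, put $q=p$ and $\theta=\theta_p(h)$. If $p=0$, use Lemma \ref{l:grow} to choose $\alpha\leq1/400$ with $\theta_{-4\alpha}(h)\geq ce^{-\varepsilon h/6}$ for all $h$, and put $q=-\alpha$ and $\theta=\theta_{-4\alpha}(h)$. The proof has four steps:
\begin{itemize}
\item We define a size $N(s)$ of the state and the pending input.
\item If much noise is about to enter, $N$ loses little over a time close to $h$.
\item Otherwise, $N$ loses little over one unit of time.
\item A backward induction combines the two estimates.
\end{itemize}

\textit{Step 1}. The subspace $\mathcal N=\bigcap_{k\geq0}\ker CA^k$ is invariant. By Assumption \ref{a:1}, the eigenvalues of $A$ on $\mathcal N$ have nonnegative real parts. The subspace $\mathcal N\cap\mathcal S(0)$ is also invariant, and a minimal invariant subspace inside it would be removable. Hence $\mathcal N\cap\mathcal S(0)=0$.

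Let $\pi_0$ be the quotient map by $\mathcal S(0)$. By Definition \ref{d:rem}, $\pi_0(Ax+Bv)$ vanishes whenever $\pi_0x$ and $Cx+Dv$ do. Thus there are linear maps $Z_0,L_0$ with
\[
\pi_0(Ax+Bv)=Z_0\pi_0x+L_0(Cx+Dv).
\]
On $\mathcal N$ we have $\pi_0A=Z_0\pi_0$. So $\pi_0\mathcal N$ lies in the spectral subspace of $Z_0$ for the closed right half-plane. Composing with the corresponding spectral projection, we obtain $\pi,Z,L$ with
\begin{align}\label{zero}
\pi(Ax+Bv)=Z\pi x+L(Cx+Dv).
\end{align}
The map $\pi$ is injective on $\mathcal N$, and the eigenvalues of $Z$ have nonnegative real parts. The norm defined by $|y|_*^2=\int_0^\infty e^{-2t/h}|e^{-Zt}y|^2dt$ satisfies
\begin{align}\label{norm}
c|y|\leq|y|_*\leq Kh^n|y|,\qquad|e^Zy|_*\geq e^{-1/h}|y|_*.
\end{align}

Conditionally on $\mathcal F_s$, the state $x(s)$ and the input on $[s,s+h]$ are deterministic. Let $\hat x(t|s)$ solve $\partial_t\hat x=A\hat x+Bv$ with $\hat x(s|s)=x(s)$. Define
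\begin{align*}
&z_s(\tau)=C\hat x(s+\tau|s)+Dv(s+\tau)\quad(0\leq\tau\leq1),\\
&\rho(s)=|z_s|_{L^2},\qquad N(s)=\max\{|\pi x(s)|_*,\ M\rho(s)\}.
\end{align*}
Here $M=K_0h^{2n+4}$, and $K_0\geq1$ is fixed in Step 3. Given $\mathcal F_s$, the error $x(s+\tau)-\hat x(s+\tau|s)$ is the process of Lemma \ref{l:anti} with $g=z_s$. Thus, for every $\mathcal F_s$-measurable vector $a$,
\begin{align}\label{one}
\|x(s+1)-a\|_{-1/100\,|s}\geq c\big(|\hat x(s+1|s)-a|+\rho(s)\big).
\end{align}

The map $\mathcal O\xi=(\pi\xi,Ce^{A\,\cdot}\xi)$ is injective. The pair $(\pi x(s),z_s)$ is the sum of $\mathcal Ox(s)$ and a linear function of $v|_{[s,s+1]}$. Projecting orthogonally onto the range of $\mathcal O$, we get
\begin{align}\label{obs}
N(s)\geq c|x(s)-a_s|,
\end{align}
where $a_s$ is a linear function of $v|_{[s,s+1]}$. In particular, $a_{s+r}$ is $\mathcal F_s$-measurable for $0\leq r\leq h-1$.

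\textit{Step 2}. We claim that
\begin{align}\label{long}
\|N(s+r)\|_{q|s}\geq c\,\theta\rho(s)\qquad(1\leq r\leq h-1).
\end{align}
Condition on $\mathcal F_s$, and assume that $\rho(s)>0$. Let $x^\sharp$ be the solution obtained by resampling the Brownian increments on $[s,s+1]$, keeping the later increments and the input. Then
\[
\Delta:=x(s+r)-x^\sharp(s+r)=\Phi(s+r,s+1)\,[x(s+1)-x^\sharp(s+1)],
\]
and the two factors are independent. By \eqref{one},
\[
\|\Delta\|_{q'}\geq c\,\theta_{q'}(h)\rho(s)\qquad(q'\geq-1/100,\ q'\neq0).
\]
For $p>0$, the claim follows from \eqref{obs}, because $x(s+r)$ and $x^\sharp(s+r)$ have the same law.

For $p=0$, note that these two vectors are independent and identically distributed given the increments after $s+1$. Jensen's and Markov's inequalities give, for $\eta>0$,
\[
\Prob(|x(s+r)-a_{s+r}|\leq\eta)^2\leq\Prob(|\Delta|\leq2\eta)\leq\Big(\frac{K\eta}{\theta\rho(s)}\Big)^{4\alpha}.
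\]
Integrating the square root of this bound yields $\E|x(s+r)-a_{s+r}|^{-\alpha}\leq K(\theta\rho(s))^{-\alpha}$. With \eqref{obs}, this proves \eqref{long}.

\textit{Step 3}. We claim that
\begin{align}\label{short}
\|N(s+1)\|_{q|s}\geq e^{-K/h}N(s)\qquad\mbox{on }\{M\rho(s)<|\pi x(s)|_*\}.
\end{align}
Condition on $\mathcal F_s$ and normalize $N(s)=1$, so that $\rho=\rho(s)<1/M$. By \eqref{zero},
\begin{align}\label{pred}
\pi\hat x(s+1|s)=e^Z\pi x(s)+\int_0^1e^{Z(1-\tau)}Lz_s(\tau)d\tau.
\end{align}
Also $\|x(s+1)-\hat x(s+1|s)\|_2\leq K\rho$. By \eqref{norm} and Chebyshev's inequality, the event
\[
G=\{|\pi x(s+1)-e^Z\pi x(s)|_*>1/(4h)\}
\]
has probability at most $K_1h^{2n+2}\rho^2$, where $K_1$ does not depend on $K_0$. Fix $K_0\geq\max\{1,\sqrt{K_1}\}$. Then $\Prob(G)\leq1/h$.

Outside $G$ we have $N(s+1)\geq e^{-1/h}-1/(4h)\geq e^{-2/h}$. This proves \eqref{short} if $p>0$, and also if $\rho=0$. If $p=0$ and $\rho>0$, then \eqref{one}, \eqref{obs} and the Cauchy-Schwarz inequality give
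\[
\E N(s+1)^{-\alpha}\leq e^{2\alpha/h}+K\Prob(G)^{1/2}\rho^{-\alpha}
\leq e^{2\alpha/h}+Kh^{n+1}\rho^{1/2}\leq e^{2\alpha/h}+K/h.
\]
So \eqref{short} holds in all cases.

\textit{Step 4}. With the constants of \eqref{long} and \eqref{short}, put
\[
l=\lfloor h\rfloor-1\geq h/3,\qquad\kappa=\min\{1,c\theta/M\},\qquad
\delta=\max\{K/h,\ l^{-1}\log(1/\kappa)\}.
\]
We show by induction on the integer $k\in[0,T-1]$ that, for $s=T-1-k$,
\begin{align}\label{ind}
\|N(T-1)\|_{q|s}\geq\kappa e^{-\delta k}N(s).
\end{align}
This is clear for $k=0$. Let $k\geq1$. On the event in \eqref{short}, use the case $k-1$, the tower property and \eqref{short}. On its complement, $N(s)=M\rho(s)$. If $k\leq l$, apply \eqref{long} with $r=k$. If $k>l$, use the case $k-l$, the bound \eqref{long} with $r=l$, and $\kappa\geq e^{-\delta l}$. This proves \eqref{ind}.

By \eqref{one} with $a=0$ and by \eqref{pred}, we have $\|x(T)\|_{q|T-1}\geq c_hN(T-1)$. For $s_0=T-\lfloor T\rfloor$, the input vanishes on $[0,s_0+1]$, so \eqref{obs} gives $N(s_0)\geq c|\Phi(s_0)x(0)|$. Therefore
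\[
\|x(T)\|_{q|0}\geq c_he^{-\delta T}|x(0)|.
\]
By Lemma \ref{l:grow}, $\delta\leq K(\log h)/h$ if $p>0$, and $\delta\leq\varepsilon/2+K(\log h)/h$ if $p=0$. \qed

\subsection{Appendix D: Proof of Lemma \ref{l:lift}}

\textit{Proof}.
Let $\Pi$ be the orthogonal projection onto $V$. Put $y=\Pi x^0$ and $x^\perp=x^0-y$. Then
\begin{align}\label{y}
dy=(Ay+f^1)dt+\sum_j(C_jy+g_j^1)dw_j.
\end{align}
The terms $f^1=\Pi(Ax^\perp+Bv^0+f)$ and $g_j^1=\Pi(C_jx^\perp+D_jv^0+g_j)$ take values in $V$ and have order $\lambda$.

First suppose that $\gamma_p(V)<\lambda$, and take $v=v^0$. Let $\eta_k$ solve \eqref{y} on $[k,k+1]$ with $\eta_k(k)=0$. Then $\|\sup|\eta_k|\|_p\leq Ke^{\lambda k}$. For $p\geq2$ this is the usual moment estimate. For $p<2$, note that
\[
\E|\eta_k(\tau)|^2\leq K\E\int_k^\tau(|f^1|^2+|g^1|^2)dt
\]
for all stopping times $\tau\in[k,k+1]$. Lenglart's inequality \cite[Chapter IV]{RY} then bounds $\E\sup|\eta_k|^p$ by $K\E(\int_k^{k+1}(|f^1|^2+|g^1|^2)dt)^{p/2}$.

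Now
\begin{align}\label{sum}
y(k)=\Phi(k)y(0)+\sum_{i<k}\Phi(k,i+1)\eta_i(i+1),
\end{align}
and the two factors in each term are independent. Take $\lambda'\in(\gamma_p(V),\lambda)$. The $i$-th term has $L^p$ norm at most $Ke^{\lambda'(k-i)+\lambda i}$. Since $\|\cdot\|_p^{\min(1,p)}$ is subadditive, $\|y(k)\|_p\leq Ke^{\lambda k}$. As $y(t)=\Phi(t,k)y(k)+\eta_k(t)$ on $[k,k+1]$, the process $y$ has order $\lambda$.

Next suppose that $V$ is removable. We use a fact about the deterministic system $\dot x=Ax+Bv$ with output $Cx+Dv$; see \cite[Chapters 7 and 8]{TSH}. Let $\mathcal V$ be the space of initial states from which some input makes the output vanish identically. The space $\mathcal S(0)$ is the strongly reachable subspace. There are matrices $F$ and $G$ such that $\mathcal R=\mathcal V\cap\mathcal S(0)$ is the reachable subspace of $(A+BF,BG)$, with $(C+DF)\mathcal R=0$ and $DG=0$.

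Since $AV\subset V$ and $CV=0$, we have $V\subset\mathcal R$. A state in $V$ can thus be left alone until time $h$ and then steered to zero by time $h+1$, with zero output throughout. This gives piecewise $C^1$ families of linear maps $X(t):V\to\R^n$ and $U(t):V\to\R^m$ with
\[
\dot X=AX+BU,\qquad CX+DU=0,\qquad X(0)=I_V,
\]
such that $U=0$ on $[0,h)$ and both vanish after $h+1$.

Put $\zeta(t)=0$ for $t<0$ and
\[
\zeta(t)=y(t)-\int_0^tAy\,ds=y(0)+\int_0^tf^1ds+\sum_j\int_0^tg_j^1dw_j\qquad(t\geq0).
\]
Then $y(t)=\int_{[0,t]}e^{A(t-s)}d\zeta(s)$. Define
\begin{align}\label{ctrl}
v(t)&=v^0(t)+\int_{[0,t]}U(t-s)d\zeta(s),\\ \notag
x(t)&=x^\perp(t)+\int_{[0,t]}X(t-s)d\zeta(s),
\end{align}
where the integrals are defined pathwise by integration by parts. We have $v\in\mathcal U_h$.

The kernel $Y(t)=X(t)-e^{At}|_V$ satisfies $Y(0)=0$, $\dot Y=AY+BU$ and $CY+DU=0$. Hence $x-x^0$ starts from zero, has derivative $A(x-x^0)+B(v-v^0)$, and satisfies $C(x-x^0)+D(v-v^0)=0$. Therefore $x$ solves \eqref{forced} with the input $v$.

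Both integrals in \eqref{ctrl} are bounded by a constant times the oscillation of $\zeta$ on $[t-h-2,t]$. By the BDG inequality, $x$ and $v$ have order $\lambda$. Linearity and the assertion on means follow from \eqref{ctrl}. \qed

\subsection{Appendix E: Proofs of Theorem \ref{t:limit} and Corollary \ref{c:dead}}

\textit{Proof}.
``Upper bound'': Let $p>0$. Take any chain, and let $\lambda$ exceed both its $p$-value and $\bar\gamma$. Consider
\[
\dot{\bar x}=(A+\bar A)\bar x+(B+\bar B)\bar v,\qquad\bar x(0)=\E x_0.
\]
Put $\bar v=\mu(\cdot-h)$ on $[0,h)$. Afterwards, use a constant feedback that places the closed-loop spectrum in $\{{\rm Re}<\lambda\}$. The deterministic functions $\bar x$ and $\bar v$ have order $\lambda$. Now consider \eqref{forced} with
\begin{align}\label{fluct}
x(0)=x_0-\E x_0,\qquad f=0,\qquad g_j=(C_j+\bar C_j)\bar x+(D_j+\bar D_j)\bar v.
\end{align}
Start with the zero input on the zero space $\R^n/V_k$. Apply Lemma \ref{l:lift} to $V_i/V_{i-1}\subset\R^n/V_{i-1}$ for $i=k,\dots,1$. At each step the input and the state have mean zero. We obtain $\tilde v\in\mathcal U_h$ and a solution $\tilde x$, both of order $\lambda$.

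Then $x=\bar x+\tilde x$ solves \eqref{mf} with $u(t-h)=\bar v(t)+\tilde v(t)$, and $\chi_p(x)\leq\lambda$. If the mean-field terms vanish, apply the same induction directly to $x$, with $\mu$ absorbed into $f$ and $g$. The condition $\lambda>\bar\gamma$ is then not needed.

For $p=0$, choose $q\in(0,2]$ so small that the $q$-value of the chain is still below $\lambda$. The construction gives a state of order $\lambda$ in $L^q$. Markov's inequality and the Borel-Cantelli lemma give $\chi_0(x)\leq\lambda$. This proves (1), with the $p$-value of any chain in place of $\gamma_p^*$.

``Lower bound'': We may assume that $\gamma_p^*>-\infty$. Let $V_i/V_{i-1}$ be a non-removable factor with exponent $\gamma_p^*$ in the chain of Definition \ref{d:chain}, and put $W=V_{i-1}$. By the rule defining that chain, the quotient system on $\R^n/W$ satisfies Assumption \ref{a:1} with $\lambda=\gamma_p^*$.

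Let $x_0$ be standard Gaussian and let $u$ be admissible. Replace $\Omega_0$ by $\Omega_0\times\Omega_0$. Let $(x^\sharp,u^\sharp)$ be $(x,u)$ evaluated at the second copy of $\Omega_0$ and at the same Brownian path. The mean-field terms and $\mu$ cancel, so $x-x^\sharp$ solves \eqref{red} with an input in $\mathcal U_h$. Its initial value mod $W$ is a nondegenerate Gaussian vector.

For $p>0$, we have $\|x(T)-x^\sharp(T)\|_p\leq K\|x(T)\|_p$. Theorem \ref{t:fin}(1), applied mod $W$, gives the first bound in (2). For $p\geq1$, we have $\|x(t)\|_p\geq|\E x(t)|$. Choosing $\E x_0$ to excite an uncontrollable mode gives the second bound.

For (3), take $0<\varepsilon<\gamma_0^*-\lambda$. Given $w$, the vectors $x(T)$ and $x^\sharp(T)$ are independent and identically distributed. A nondegenerate Gaussian vector has a finite moment of order $-\alpha$ for $\alpha<1$. Thus Theorem \ref{t:fin}(2) gives
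\[
\Prob(|x(T)|\leq e^{\lambda T})^2\leq\Prob(|x(T)-x^\sharp(T)|\leq2e^{\lambda T})
\leq K_he^{-\alpha(\gamma_0^*-\varepsilon-\lambda)T}.
\]
This is (3). By the Borel-Cantelli lemma, $\Gamma_0(h)\geq\lambda$ for $h\geq h_0$, and the limit formulas follow.

Finally, set the mean-field coefficients to zero, which affects no chain. The two bounds show that $\gamma_p^*$ is at most the $p$-value of every chain. This proves Theorem \ref{t:limit}.

We turn to Corollary \ref{c:dead}. Under (i), choose $\bar v$ so that $\bar x$ and $\bar v$ vanish after $h+1$. All factors of the chain are removable. If $f,g,v^0,x^\perp$ vanish after a time $T$, then $\zeta$ is constant after $T$, and the processes in \eqref{ctrl} vanish after $T+h+1$. At most $n$ such steps give (ii).

Clearly (ii) implies (iii). Under (iii), rescale time so that $h=2$. This changes neither invariance, removability nor controllability. Theorem \ref{t:limit}(2) then gives (i). \qed

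\subsection{Appendix F: Proof of Theorem \ref{t:all}}

\textit{Proof}.
Clearly (b) implies (a).

``Necessity'': Assume (a). A delayed control is also an admissible control without delay, so the system is mean-square stabilizable at $h=0$. Since $\Gamma_2(h)\leq0$ for all $h$, Theorem \ref{t:limit}(2) gives $\gamma_2^*\leq0$. Thus (c) holds.

``Sufficiency'': Assume (c) and fix $h>0$. Say that a system of the form \eqref{red} has property (P) if, for some $\lambda<0$, every deterministic initial state has an input in $\mathcal U_h$, depending on $w$ only, such that input and state have order $\lambda$ with $p=2$. By extension from a basis, these inputs may be taken linear in the initial state.

We prove (P) for $\R^n/V_i$, $i=k,\dots,0$, along the chain that defines $\gamma_2^*$. The case $i=k$ is trivial. For the induction step, write $\R^n$ for $\R^n/V_{i-1}$ and $V$ for $V_i/V_{i-1}$, and assume that $\R^n/V$ has (P). If $V$ is removable or $\gamma_2(V)<0$, Lemma \ref{l:lift} applies, after increasing $\lambda<0$ if necessary. It remains to treat $\gamma_2(V)=0$.

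\textit{Step 1}. The semigroup $\Sigma\mapsto\E[\Phi_V(t)\Sigma\Phi_V(t)']$ preserves the positive semidefinite cone, and its generator has spectral abscissa zero. By the Perron-Frobenius theorem for such semigroups \cite{SV}, the spectral abscissa is an eigenvalue with an eigenvector $\Sigma\geq0$. The range of $\Sigma$ is a.s. preserved by $\Phi(t)$. It is therefore invariant, by Appendix B, and equals $V$.

Choose coordinates in which $\Sigma$ is the orthogonal projection $\Pi$ onto $V$. Then
\[
\E[\Phi(t)\Pi\Phi(t)']=\Pi,\qquad\sup_t\|\Phi(t)\Pi\|_2<\infty.
\]
Let $\Psi(s)\xi$ be the full state obtained from $\xi$ with the input that (P) assigns to $\xi$ mod $V$. By \eqref{sum} and linearity,
\begin{align}\label{psi}
\sup_s\|\Psi(s)\|_2<\infty,\qquad\|(I-\Pi)\Psi(s)\|_2\to0,\qquad\Psi(s)\Pi=\Phi(s)\Pi.
\end{align}

\textit{Step 2}. Let $\xi$ be a centered, $\mathcal F_0$-measurable Gaussian vector with covariance $\Pi$, and put $y(t)=\Phi(t)\xi$. Lift $\xi$ linearly to the original state space. By (c), some control $u^\circ$ stabilizes \eqref{mf} with $h=0$ from this initial state. Let $x^\circ$ be the image of its solution in the present quotient.

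Put $\Xi^\circ=\E[x^\circ y']$ and $U^\circ=\E[u^\circ y']$. Since $\E y=0$, the mean-field terms drop out of It\^o's formula. Hence $(\Xi^\circ,U^\circ)$ solves
\begin{align}\label{cross}
\dot\Xi=A\Xi+\Xi A'+BU+\sum_j(C_j\Xi+D_jU)C_j',\qquad\Xi(0)=\Pi.
\end{align}
Moreover, $\Xi^\circ=\Xi^\circ\Pi$, $U^\circ=U^\circ\Pi$ and $\Xi^\circ(t)\to0$.

An open-loop input reproduces this cross moment after the delay. Define
\[
G(t)=0\quad(t<h),\qquad G(t)=U^\circ(t-h)e^{-A't}\quad(t\geq h).
\]
Let $X(t)$ be the random matrix that maps $x(0)$ to the solution of \eqref{red} with the input $G(t)x(0)$. Since $\Pi e^{-A't}\Pi e^{A't}=\Pi$, we have
\[
\E[G(t)\xi y(t)']=G(t)\Pi e^{A't}=U^\circ(t-h)\qquad(t\geq h).
\]
Also, $\Pi$ is an equilibrium of \eqref{cross} for $U=0$. By uniqueness for \eqref{cross},
\begin{align}\label{shift}
\E[X(t)\Pi\Phi(t)']=\Xi^\circ(t-h)\qquad(t\geq h).
\end{align}

\textit{Step 3}. Let $T\geq h$ and $\epsilon\in(0,1)$. Use the input $\epsilon G(t)x(0)$ until time $T$, and then restart the input of Step 1 from $x(T)$. The resulting input belongs to $\mathcal U_h$. It gives $x(T+s)=M_sx(0)$ with
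\[
M_s=\Psi^T(s)\,[(1-\epsilon)\Phi(T)+\epsilon X(T)],
\]
where $\Psi^T$ is $\Psi$ driven by $w(T+\cdot)-w(T)$. By independence and \eqref{shift},
\[
\E[\Psi^T(s)X(T)\Pi\Phi(T+s)']=\E[\Psi(s)\,\Xi^\circ(T-h)\,\Pi\Phi(s)'].
\]
The norm of this matrix is at most $K|\Xi^\circ(T-h)|$, uniformly in $s$. Fix $T$ so that it is at most $1/4$. By \eqref{psi}, for all $s$,
\[
|\E[M_s\Pi M_s']|\leq(1-\epsilon)^2+\epsilon/2+K_T\epsilon^2\leq1-\epsilon,
\]
provided that $\epsilon$ is small. Fix such an $\epsilon$.

For a random vector $x$, define the seminorms
\[
a(x)=\sup_{|\eta|=1}\|\eta'\Pi x\|_2,\qquad b(x)=\|(I-\Pi)x\|_2.
\]
Then $\E[\Pi xx'\Pi]\leq a(x)^2\Pi$. If $x$ is independent of $M_s$, it follows that
\[
a(M_sx)\leq\sqrt{1-\epsilon}\,a(x)+Kb(x),\qquad b(M_sx)\leq\delta_s\,[a(x)+b(x)].
\]
By \eqref{psi}, $K$ does not depend on $s$, and $\delta_s\to0$ as $s\to\infty$. For large $s$, the nonnegative $2\times2$ matrix of these inequalities has spectral radius less than one. Repeating the input rule with period $T+s$ makes the state and the input decay exponentially in mean square. This proves (P) and completes the induction.

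\textit{Step 4}. Stabilizability at $h=0$ implies $\bar\gamma<0$. Choose $\bar x$ and $\bar v$ as in Appendix E, of some order $\lambda\in(\bar\gamma,0)$. By (P) for the whole system \eqref{red}, there is $T$ such that the inputs of (P) give $\|x(T)\|_2\leq|x(0)|/2$.

Let $\tilde x$ solve \eqref{forced} with the data \eqref{fluct}, where on each interval $[kT,(k+1)T)$ the input of (P) is restarted from $\tilde x(kT)$. This input is linear in $\tilde x(kT)$, with coefficients independent of $\mathcal F_{kT}$. By induction on $k$, both the input and $\tilde x$ have mean zero. By superposition,
\[
\|\tilde x((k+1)T)\|_2\leq\tfrac12\|\tilde x(kT)\|_2+Ke^{\lambda kT}.
\]
Thus $x=\bar x+\tilde x$ solves \eqref{mf} with an admissible control, and
\[
\chi_2(x)\leq\max\{\lambda,-T^{-1}\log2\}<0.
\]
The bound does not depend on the data, so (b) holds. \qed

\end{document}
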